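# An exponential linkage score determines how far variant discovery can be extrapolated

Claude

*Autonomous unpublished manuscript*

## Introduction

Sequencing projects are planned around a forecast: given $k$ alleles, how many distinct variants will $K$ alleles contain? Zou et al. [1] introduced UnseenEst for this task. Their guarantee gains a factor $\log(kt)$ over naive estimation, where $t$ is the expected number of variants per allele. The $t$ appears under the logarithm because variants are modelled as independent, so that one allele counts as $t$ observations.

Linkage disequilibrium violates this assumption, and Zou et al. argue informally that the violation is mild for rare variants. Later minimax theory covers two extremes: no linkage [2, 3], and arbitrary linkage, where the worst case is exact duplication of variants [4]. Real genomes lie in between. We ask what replaces $\log(kt)$ for a given pattern of linkage, and in particular how much linkage can be present at no cost.

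## Results

The answer depends only on pairwise linkage. Let $D_{ss'}$ and $r_{ss'}$ be the covariance and correlation of variants $s$ and $s'$. Define the *horizon* $H$ by

$$\sum_{s,s'}|D_{ss'}|\,e^{H|r_{ss'}|}=kt^2 .$$

For independent rare variants, $H\approx\log(kt)$. Put $\sigma^2=\sum_{s,s'}|D_{ss'}|/(kt^2)$, which bounds the relative variance of the empirical estimate of $t$.

Fix a population, and consider all populations that are no more strongly linked than it. We prove that the minimax root mean squared error of the forecast, in units of $Kt$, is

$$\varepsilon=\max\{e^{-Hk/K},\ \sigma\},$$

up to a fixed power of $\log(e/\varepsilon)$. The constants are absolute, so the result is uniform in the linkage pattern and in the extrapolation factor $K/k$. Consistent forecasting is possible exactly when $\sigma\to0$ and $K=o(kH)$. We assume $H\le k^{1/3}$, which for the census-matched cohort of [1] holds whenever $t\le10^{12}$.

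Because correlation enters through an exponent, moderate linkage is far less harmful than an effective sample size would suggest. For a fixed correlation $\rho\ge2k/K$, **each variant can have $(kt)^{1-\rho}$ partners at correlation $\rho$ without changing the error exponent**, and the power $1-\rho$ is sharp. For instance, take $kt=10^9$. Giving every variant 10,000 partners at $r=1/2$ lowers $H$ from 20.7 to 20.6. Giving it 5,000 partners at $r=1$ produces the same total covariance, but lowers $H$ to 12.2.

The upper bound is attained by a closed-form estimator, ClipEst. It reads only the site frequency spectrum, has no tuning parameter, and is told nothing about linkage. The lower bound applies to every method, including those that see complete haplotypes. A small modification of ClipEst makes linkage among common variants negligible.

## Discussion

These results give a quantitative form to the robustness suggested in [1]. Total covariance matters only through the floor $\sigma$. The range of extrapolation is set by a score that weights each pair of variants exponentially in its correlation.

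Our two bounds differ by a factor of order $\log^4(e/\varepsilon)$, and we have not optimized constants or run experiments. The lower bound puts no cap on the number of possible variants, so it concerns variant classes far from saturation. The upper bound is for ClipEst, and we make no claim about the linear program of [1].

---

# Supplementary Note for ClipEst

## 1 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants, logarithms are natural, and $\|Y\|=(\mathbb E Y^2)^{1/2}$.

**The model.** Let $\mathcal S$ be a finite set of possible variants. A *population* $P$ is an arbitrary distribution for an allele $X\in\{0,1\}^{\mathcal S}$. Write $p_s=\mathbb EX_s$, $t=\sum_sp_s$ and $D_{ss'}=\mathrm{Cov}(X_s,X_{s'})$. Let $r_{ss'}$ be the correlation, taken to be zero if either variable is constant.

We observe $k$ independent alleles. Variant $s$ occurs in $N_s$ of them, and the *fingerprint* is $\mathcal F_i=|\{s:N_s=i\}|$, $i\ge1$. The goal is to estimate

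$$U_K=\sum_s\big(1-(1-p_s)^K\big).$$

We assume $K\ge k\ge64$ and write $a=K/k$.

**Definition 1.1.** *The* linkage profile *and the* linkage score *of $P$ are*

$$A(\rho)=\sum_{s,s':\,|r_{ss'}|\ge\rho}|D_{ss'}|,\qquad V(x)=\sum_{s,s'}|D_{ss'}|e^{x|r_{ss'}|},$$

*for $\rho\in[0,1]$ and $x\ge0$. The sums run over ordered pairs, including $s=s'$. Put $\sigma^2=V(0)/(kt^2)$. If $0<\sigma<1$, the* horizon *$H>0$ is the unique solution of $V(H)=kt^2$, and*

$$\varepsilon=\max\{e^{-H/a},\sigma\}.$$

The score is increasing and log-convex, and it is determined by the profile:

$$V(x)=A(0)+x\int_0^1A(\rho)e^{x\rho}\,d\rho. \tag{1}$$

**Definition 1.2.** *Let $P$ have $t>0$ and all $p_s\le1/2$. The class $\mathcal C(P)$ consists of all populations $P'$, on any finite set of variants, with $t'\le t$ and $A'(\rho)\le A(\rho)$ for every $\rho$. Its minimax risk is*

$$\mathcal R(P)=\inf_{\hat U}\ \sup_{P'\in\mathcal C(P)}\frac{\|\hat U-U_K(P')\|}{Kt}.$$

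*Here $\hat U$ may use all $k$ complete alleles drawn from $P'$, as well as $t$ and $A$.*

For such a $P$, the diagonal terms give $A(1)\ge t/2$. Hence $H\le\log(2kt)$.

**Example 1.3 (variants on rare backgrounds).** Fix $\rho\in(0,1]$, an integer $b\ge1$, and $q_1,\dots,q_n\in[0,1)$. An allele carries background $g$ with probability $q_g$, independently over $g$. Each background has $b$ variants of its own. When the background is carried, these are present independently with probability $\rho$. Otherwise they are absent.

Variants on different backgrounds are independent. For two distinct variants on a background with $q_g>0$,

$$p_s=\rho q_g,\qquad D_{ss'}=\rho^2q_g(1-q_g),\qquad r_{ss'}=\frac{\rho(1-q_g)}{1-\rho q_g}\le\rho. \tag{2}$$

As the $q_g$ tend to zero, $V(x)/t\to e^x+(b-1)\rho e^{\rho x}$. The numerical values of $H$ in the main text come from this formula.

**Example 1.4 (dense linkage).** Suppose that no allele carries more than $B$ variants and that $kt>4B$. Then $V(0)\le Bt+t^2\le2Bt$. If all distinct pairs have $|r_{ss'}|\le\rho$, then $V(x)\le te^x+2Bte^{\rho x}$, and so

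$$H\ge\min\Big\{\log\frac{kt}2,\ \frac1\rho\log\frac{kt}{4B}\Big\}.$$

When $B$ is comparable to $t$, the second term is about $(\log k)/\rho$, even if every pair of variants is linked.

**Remarks on the model.** Nothing is assumed about the order of variants along the genome or about interactions among three or more variants. If each variant has at most $b$ partners with $|r|\ge\rho$, counting itself, then $A(\rho)\le bt$, because $|D_{ss'}|\le(p_s+p_{s'})/2$.

## 2 The ClipEst Algorithm

Let $T_l$ be the Chebyshev polynomial with $T_l(\cos\theta)=\cos l\theta$, and define

$$Q_l(p)=\int_0^pT_l(1-2y)\,dy,\qquad M_l=\sum_sQ_l(p_s).$$

Since $|Q_l(p)|\le p$, we have $|M_l|\le M_0=t$.

Let $W=\mathrm{Bin}(2K-2,\tfrac12)-(K-1)$ and $c_l=\Pr[|W|=l]$. If $1-2y=\cos\theta$, then $(1-y)^{K-1}=\cos^{2K-2}(\theta/2)=\mathbb E\cos(W\theta)$. Integrating in $y$ gives

$$U_K=K\sum_{l\ge0}c_lM_l. \tag{3}$$

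For a polynomial $G(p)=\sum_{j\le k}g_jp^j$, put $\hat G(i)=\sum_jg_j\binom ij/\binom kj$. This is the unique function on $\{0,\dots,k\}$ with $\mathbb E\hat G(\mathrm{Bin}(k,p))=G(p)$ for all $p$.

> **Algorithm ClipEst.**
>
> **Input:** the fingerprint $\mathcal F$ of $k$ alleles, and a target size $K$.
>
> 1. For $0\le l<k$, compute $\hat M_l=\sum_{i\ge1}\mathcal F_i\,\hat Q_l(i)$.
> 2. Let $\tilde M_l$ be the point of $[-\hat M_0,\hat M_0]$ nearest to $\hat M_l$. For $l\ge k$, set $\tilde M_l=0$.
>
> **Output:** $\hat U=K\sum_lc_l\tilde M_l$.

Here $\hat M_0=\sum_ii\mathcal F_i/k\ge0$. The estimates $\hat M_l$ are reliable up to a degree of about $\sqrt{kH}$. Clipping limits the damage from higher degrees, so the algorithm does not need to know $H$.

### 2.1 Performance Guarantees

In Theorems 2.1 and 2.2 and their corollaries, $P$ is as in Definition 1.2, and $t,A,V,\sigma,H,\varepsilon$ refer to $P$.

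**Theorem 2.1.** *Suppose $\sigma<1$ and $H\le k^{1/3}$. For every population in $\mathcal C(P)$, ClipEst satisfies*

$$\|\hat U-U_K\|\le C\,Kt\,\varepsilon\log^{3/2}(e/\varepsilon).$$

**Theorem 2.2.** *Under the same assumptions,*

$$\mathcal R(P)\ge c\,\varepsilon\log^{-5/2}(e/\varepsilon).$$

*If instead $\sigma\ge1$, then $\mathcal R(P)\ge c$.*

The range of extrapolation follows immediately.

**Corollary 2.3.** *Along any sequence of problems with $\sigma<1$ and $H\le k^{1/3}$, we have $\mathcal R(P)\to0$ if and only if $\sigma\to0$ and $K=o(kH)$.*

For a fixed extrapolation factor, the theorems give the exact error exponent.

**Corollary 2.4.** *Fix $a\ge2$. Suppose $kt\to\infty$ and $\log(2kt)\le k^{1/3}$. Suppose also that $A(\rho)=t(kt)^{\gamma(\rho)+o(1)}$ uniformly in $\rho\in[0,1]$, for a fixed function $\gamma$ with $\gamma(0)<1$. Then*

$$\mathcal R(P)=(kt)^{-\beta+o(1)},\qquad \beta=\inf_{0\le\rho\le1}\frac{1-\gamma(\rho)}{\max\{2,a\rho\}}.$$

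*In particular, the exponent $1/a$ of independent variants is retained if and only if $\gamma(\rho)\le1-\max\{\rho,2/a\}$ for all $\rho$.*

Common variants can dominate both $t$ and $V$. To remove them, suppose we have $k+k_0$ alleles, where $1\le k_0\le k$. Run ClipEst with $(1-p)^{k_0}Q_l(p)$ in place of $Q_l(p)$, forming the unbiased estimates from all $k+k_0$ alleles. Then add the unbiased estimate of $U_{k_0}$. The result, $\hat U^\circ$, is again a function of the fingerprint.

**Theorem 2.5.** *For any population, put*

$$t^\circ=\sum_sp_s(1-p_s)^{k_0},\qquad V^\circ(x)=\sum_{s,s'}|D_{ss'}|\,e^{x|r_{ss'}|-k_0\max(p_s,p_{s'})/2}.$$

*Define $\sigma^\circ,H^\circ,\varepsilon^\circ$ from $t^\circ$ and $V^\circ$ as in Definition 1.1. If $0<\sigma^\circ<1$ and $H^\circ\le k^{1/3}$, then*

$$\|\hat U^\circ-U_{K+k_0}\|\le C\sqrt{k/k_0}\;Kt^\circ\,\varepsilon^\circ\log^{3/2}(e/\varepsilon^\circ).$$

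Thus a pair is exponentially discounted once either member has frequency well above $1/k_0$.

## 3 Related works

Good and Toulmin [5] gave an estimator suited to $a\le2$. Logarithmic extrapolation is due to Orlitsky, Suresh and Wu [2], who also treat independent Bernoulli variants, and to Valiant and Valiant [6]. Polyanskiy and Wu [3] determined the exponent $1/\max\{2,a\}$ for species sampling with fixed $a$. This agrees with the case $\gamma\equiv0$ of Corollary 2.4.

The closest work is by Eriksson [4], who allows arbitrary dependence within observations of size at most $B$. For fixed $a>2$ and a Poisson sample size, he shows that the minimax error is $BKk^{-1/a}$ up to logarithms. His lower bound duplicates each species $B$ times, which corresponds to $\rho=1$ in Example 1.3. His upper bound has a better logarithmic factor than ours for that worst case. He also bounds the effect of dependence on the Good–Toulmin estimator for $a\le2$, and proposes a heuristic for when it is negligible. To our knowledge, the horizon $H$, the rates for intermediate linkage, and adaptation to an unknown profile are new.

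Several tools in the proofs are borrowed:

- The expansion of covariances in powers of $r$ is the standard one behind noise stability [7].
- The Chebyshev expansion of a power is classical [8], as is the integral representation of the binomially weighted (Bombieri) norm in Lemma 4.1.
- Chebyshev polynomials and unbiased moment estimates are widely used in this area [1, 9, 10].
- The lower bound follows [3] in comparing two priors through generating functions on a disc. Removing frequent elements with part of the sample also appears there.

## 4 Proofs of the Guarantees

The upper bound has two components. We first show that the variance of $\hat M_l$ is controlled by the linkage score near $l^2/k$, and then sum the errors of the clipped moments. For the lower bound, we embed a problem with independent counts into $\mathcal C(P)$ using Example 1.3. The embedding multiplies the extrapolation factor by $\rho$, which explains the position of $r_{ss'}$ in the exponent.

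### 4.1 Variance under linkage

**Lemma 4.1.** *For every population, every $\eta\in(0,1/4]$ and every $0\le l\le\eta k$,*

$$\mathrm{Var}(\hat M_l)\le\frac1{\eta^2k}\,V\Big(\frac{l^2}{(1-2\eta)k}\Big). \tag{4}$$

*Proof.* Variants with $p_s\in\{0,1\}$ contribute nothing, so we discard them. Write $G=Q_l$ and $G_j(p)=G^{(j)}(p)/j!$. Let $X_{is}$ indicate variant $s$ on allele $i$. Then

$$\hat G(N_s)=\sum_{j=0}^{l+1}\frac{G_j(p_s)}{\binom kj}\sum_{I\subseteq[k],\,|I|=j}\ \prod_{i\in I}(X_{is}-p_s).$$

Indeed, the right side is a function of $N_s$. By Taylor's formula, its mean is $G(y)$ when the $X_{is}$ are independent Bernoulli$(y)$ variables, for every $y$.

Alleles are independent, so products indexed by different sets $I$ are uncorrelated. Therefore

$$\mathrm{Cov}\big(\hat G(N_s),\hat G(N_{s'})\big)=\sum_{j\ge1}\frac{G_j(p_s)G_j(p_{s'})}{\binom kj}D_{ss'}^{\,j}.$$

Put $\rho=|r_{ss'}|$. By Cauchy–Schwarz, this covariance is at most $\sqrt{\mathcal E(p_s)\mathcal E(p_{s'})}$ in absolute value, where

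$$\mathcal E(p)=\sum_{j\ge1}\frac{(\rho p(1-p))^jG_j(p)^2}{\binom kj}.$$

We express $\mathcal E(p)$ as an average over the complex plane. Let $w$ be exponential with rate $k+1$. Let $\xi\in\mathbb C$ have $|\xi|^2=e^w-1$ and an independent uniform argument. For $j\le k$,

$$\mathbb E|\xi|^{2j}=(k+1)\int_0^\infty\frac{y^j\,dy}{(1+y)^{k+2}}=\binom kj^{-1}.$$

Distinct powers of $\xi$ are orthogonal, so

$$\mathcal E(p)=\mathbb E\,\big|G\big(p+\sqrt{\rho p(1-p)}\,\xi\big)-G(p)\big|^2. \tag{5}$$

Next we bound $G'$ at a point $z$ on the segment from $p$ to $p+\sqrt{\rho p(1-p)}\,\xi$. Write $1-2z=\cos(u+iv)$ with $u,v$ real, and $x=1-2p$. Direct expansion gives

$$4|z-p|^2=(\cos u-x\cosh v)^2+(1-x^2)\sinh^2v\ \ge\ 4p(1-p)\sinh^2v.$$

Hence $\sinh|v|\le\sqrt\rho\,|\xi|$, and

$$e^{|v|}\le\sqrt\rho\,|\xi|+\sqrt{1+|\xi|^2}=e^{w/2}\Big(1+\sqrt{\rho(1-e^{-w})}\Big)\le e^{w/2+\sqrt{\rho w}}.$$

Put $\kappa=(1-2\eta)k$. We have $G'(z)=\cos(l(u+iv))$ and $2l\sqrt{\rho w}\le\rho l^2/\kappa+\kappa w$. Since $l\le\eta k$,

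$$|G'(z)|^2\le e^{2l|v|}\le e^{lw+2l\sqrt{\rho w}}\le e^{\rho l^2/\kappa}\,e^{(1-\eta)kw}.$$

Finally,

$$\mathbb E\big[(e^w-1)e^{(1-\eta)kw}\big]=\frac{k+1}{\eta k(\eta k+1)}\le\frac1{\eta^2k}.$$

Substituting in (5) yields $\mathcal E(p)\le\rho p(1-p)e^{\rho l^2/\kappa}/(\eta^2k)$. The covariance of the pair $(s,s')$ is thus at most $|D_{ss'}|e^{|r_{ss'}|l^2/\kappa}/(\eta^2k)$. Summing over pairs proves (4). □

### 4.2 Clipping

We need two bounds on the weights:

$$c_l\le2K^{-1/2}e^{-l^2/K},\qquad\sum_{l>d}c_l\le2e^{-d^2/K}\quad(d\ge0). \tag{6}$$

The second is Hoeffding's inequality. For the first, $\Pr[W=0]\le K^{-1/2}$, and for $1\le i<K$,

$$\frac{\Pr[W=i]}{\Pr[W=i-1]}=\frac{1-u_i}{1+u_i}\le e^{-2u_i},\qquad u_i=\frac{2i-1}{2K-1}.$$

Multiplying over $i\le l$ gives the claim.

**Lemma 4.2.** *Let $t>0$, and let $V$ be increasing and log-convex. Define $\sigma,H,\varepsilon$ from them, and suppose $0<\sigma<1$ and $H\le k^{1/3}$. Let $M_l$ be any numbers with $|M_l|\le M_0\le t$. For $l<k$, let $\hat M_l$ be unbiased estimates of $M_l$, with $\hat M_0\ge0$. Suppose (4) holds for all admissible $\eta$ and $l$ with its right side multiplied by $B^2$, where $B\ge1$. Then the clipped estimates satisfy*

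$$\sum_lc_l\|\tilde M_l-M_l\|\le CBt\,\varepsilon\log^{3/2}(e/\varepsilon).$$

*Proof.* Set

$$\Lambda=\log(1/\varepsilon),\qquad\eta=\min\{1/4,1/\Lambda\},\qquad d^2=(1-2\eta)K\Lambda.$$

Since $a\Lambda\le H\le k^{1/3}$ and $k\ge64$, we have $\eta\ge k^{-1/3}$ and $d\le\sqrt{kH}\le\eta k$.

Projection onto an interval is a contraction, and $M_l$ lies within $|\hat M_0-M_0|$ of $[-\hat M_0,\hat M_0]$. Also $|\tilde M_l-M_l|\le\hat M_0+M_0$. Therefore

$$|\tilde M_l-M_l|\le|\hat M_0-M_0|+\begin{cases}|\hat M_l-M_l|,&l\le d,\\2t,&l>d.\end{cases}$$

For $l\le d$, put $y=l^2/d^2\in[0,1]$. The argument of $V$ in (4) is $ya\Lambda\le yH$. By log-convexity,

$$V(yH)\le V(0)^{1-y}V(H)^y=kt^2\sigma^{2(1-y)}.$$

Hence $\|\hat M_l-M_l\|\le Bt\varepsilon^{1-y}/\eta$. On the other hand, $e^{-l^2/K}=e^{-y(1-2\eta)\Lambda}\le e^2\varepsilon^y$. By (6),

$$c_l\|\hat M_l-M_l\|\le2e^2K^{-1/2}Bt\varepsilon/\eta.$$

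There are at most $\sqrt K(1+\sqrt\Lambda)$ such terms, and $\sum_{l>d}c_l\le2e^2\varepsilon$. The total is at most

$$\frac{Bt\varepsilon}\eta+\frac{2e^2(1+\sqrt\Lambda)Bt\varepsilon}{\eta}+4e^2t\varepsilon.$$

The lemma follows because $1/\eta\le4+\Lambda$. □

**Proof of Theorem 2.1.** A population in $\mathcal C(P)$ has $M_0\le t$. By (1), its score is at most $V$. Lemma 4.1 therefore supplies the hypothesis of Lemma 4.2 with $B=1$. Now use (3) and the triangle inequality. □

### 4.3 A lower bound for hidden backgrounds

Fix $\rho\in(0,1]$ and $m>0$, and put

$$\alpha=a\rho,\qquad f(\lambda)=1-(1-\rho+\rho e^{-\lambda/k})^K.$$

Then $0\le f(\lambda)\le\min\{1,\alpha\lambda\}$ for $\lambda\ge0$, and $f'(0)=\alpha$.

Consider estimating $\Theta=\sum_gf(\lambda_g)$ from independent counts $Z_g\sim\mathrm{Poi}(\lambda_g)$. Let $R(m,\rho)$ be the minimax root mean squared error over all finite lists with $\sum_g\lambda_g\le m$, divided by $\alpha m$.

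**Lemma 4.3.** $R(m,\rho)\ge c\min\{1,m^{-1/2}\}$.

*Proof.* Let $m'=m-\min\{m,\sqrt m\}/2$. Compare the list of $n$ copies of $m/n$ with the list of $n$ copies of $m'/n$. The Kullback–Leibler divergence of the second law from the first is at most $(m-m')^2/m\le1/4$. Their total variation distance is thus below $1/2$. As $n\to\infty$, the difference between the targets tends to $\alpha(m-m')$. The two-point testing bound gives the result. □

**Lemma 4.4.** *If $1\le L\le k/2$ and $m\le Le^{\alpha L}$, then $R(m,\rho)\ge cL^{-5/2}e^{-L}$.*

*Proof.* If $\alpha<2$, then $m^{-1/2}\ge L^{-1/2}e^{-L}$ and Lemma 4.3 suffices. So assume $\alpha\ge2$. We construct a signed measure that moves the target while barely changing the law of the counts.

*The signed measure.* Set

$$\eta=1/L,\qquad\Omega=(1+\eta)\sqrt{\alpha L},\qquad\tau=\eta\Omega/2.$$

The Fejér kernel

$$\phi(y)=\frac{\sin^2(\tau y)}{\pi\tau y^2}=\frac1\pi\int_{-\tau}^\tau\Big(1-\frac{|v|}\tau\Big)\cos(2vy)\,dv$$

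is a probability density on $\mathbb R$. Let $\Delta$ be the image of the signed measure

$$\phi(y)\cos\big(2(\Omega+\tau)y\big)e^{-\eta y^2}\,dy$$

under $y\mapsto\lambda=y^2+1/\alpha$. Its variation $|\Delta|$ has mass at most $1$.

Write $\zeta=u+\eta$. For $\mathrm{Re}\,\zeta>0$, the Gaussian integral gives

$$\Psi(u):=\int e^{-u\lambda}\Delta(d\lambda)=\frac{e^{-u/\alpha}}{\sqrt{\pi\zeta}}\int_{-\tau}^\tau\Big(1-\frac{|v|}\tau\Big)e^{-(\Omega+\tau+v)^2/\zeta}\,dv. \tag{7}$$

The triangular weight has integral $\tau$, and $\Omega+\tau+v$ ranges over $[\Omega,(1+\eta)\Omega]$.

*Effect on the target.* Let $J\sim\mathrm{Bin}(K,\rho)$. Then $f(\lambda)=\mathbb E[1-e^{-\lambda J/k}]$, so

$$\int\frac{f(\lambda)}\lambda\,\Delta(d\lambda)=\mathbb E\int_0^{J/k}\Psi(u)\,du.$$

By (7), $\Psi$ is positive on $[0,\infty)$. A binomial median is at least the integer part of the mean. So with probability at least $1/2$,

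$$J/k\ge\alpha-1/k\ge(1-\eta/4)\alpha,$$

where we used $L\le k/2$ and $\alpha\ge2$.

Consider $u\in[(1-\eta/2)\alpha,(1-\eta/4)\alpha]$. There $\zeta\le2\alpha$ and

$$(\Omega+\tau+v)^2/\zeta\le(1+\eta)^5L\le L+31.$$

Since $\tau\ge\frac12\sqrt{\alpha/L}$, we get $\Psi(u)\ge cL^{-1/2}e^{-L}$ on this interval. Its length is $\alpha/(4L)$, and hence

$$\int\frac{f(\lambda)}\lambda\,\Delta(d\lambda)\ge c\,\alpha L^{-3/2}e^{-L}. \tag{8}$$

*Effect on the counts.* Put $\Delta_i=\int e^{-\lambda}\frac{\lambda^i}{i!}\Delta(d\lambda)$. Then $\sum_i\Delta_iz^i=\Psi(1-z)$ for $|z|<1+\eta$.

On the circle $|z|=1+\eta/2$, the point $\zeta=1+\eta-z$ satisfies $|\zeta|\ge\eta/2$. It also lies in the disc with centre and radius $1+\eta$, so $\mathrm{Re}(1/\zeta)\ge1/(2+2\eta)$. Moreover, $\tau^2/\eta\le\alpha$ and $\Omega^2/(1+\eta)=\alpha L+\alpha$. By (7),

$$|\Psi(1-z)|^2\le e^{\eta/\alpha}\,\frac{2\tau^2}{\pi\eta}\,e^{-\Omega^2/(1+\eta)}\le\frac{2\sqrt e}\pi\,\alpha e^{-\alpha}e^{-\alpha L}\le e^{-\alpha L}.$$

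Parseval's identity and $(1+\eta/2)^2\ge1+\eta$ now give

$$\sum_{i\ge0}\Delta_i^2(1+\eta)^i\le e^{-\alpha L}. \tag{9}$$

*Two priors.* Let $\mu$ be the law of $1/\alpha$ plus an exponential variable of rate $\eta$. Then

$$\mu_i:=\int e^{-\lambda}\frac{\lambda^i}{i!}\,\mu(d\lambda)\ge\frac{e^{-1/\alpha}\eta}{(1+\eta)^{i+1}}\ge\frac\eta4(1+\eta)^{-i}.$$

Define finite nonnegative measures on $[1/\alpha,\infty)$ by

$$\nu_0=\frac m{60\lambda}(\mu+|\Delta|),\qquad\nu_1=\frac m{60\lambda}(\mu+|\Delta|+\eta\Delta).$$

Take $n$ large. Under prior $j\in\{0,1\}$, draw $\lambda_1,\dots,\lambda_n$ independently from $\nu_j/n$, with the remaining probability placed at $0$.

Let $\chi^2$ be the chi-squared divergence of the law of one count under prior 1 from its law under prior 0. The count value $0$ contributes $O(n^{-2})$ as $n\to\infty$ with the other parameters fixed. Summing over the count values $i+1\ge1$ and using (9),

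$$n\chi^2\le\frac{m\eta^2}{60}\sum_{i\ge0}\frac{\Delta_i^2}{(i+1)\mu_i}+o(1)\le\frac{m\eta}{15}e^{-\alpha L}+o(1)\le\frac1{15}+o(1).$$

For large $n$, the divergence between the laws of all $n$ counts is $(1+\chi^2)^n-1<1$. Their total variation distance is therefore at most $1/2$.

*Conclusion.* By (8), the prior means of $\Theta$ differ by at least $\delta\alpha m$, where $\delta=cL^{-5/2}e^{-L}\le1$. If $\delta^2\alpha m<16$, then $\delta\le4\min\{1,m^{-1/2}\}$ and Lemma 4.3 finishes the proof. So assume $\delta^2\alpha m\ge16$.

Under either prior,

$$\mathbb E\sum_g\lambda_g\le\frac m{20},\qquad\mathrm{Var}\,\Theta\le\int f^2\,d\nu_j\le\frac{\alpha m}{20}.$$

By the Markov and Chebyshev inequalities, with probability at least $0.9$ we have both $\sum_g\lambda_g\le m$ and $|\Theta-\mathbb E\Theta|\le\delta\alpha m/4$.

Given an estimator, guess the prior whose mean is nearer to its output. Under one of the priors, this guess is wrong with probability at least $1/4$. With probability at least $0.15$ under that prior, the list is admissible and the estimation error is at least $\delta\alpha m/4$. Hence $R(m,\rho)\ge\sqrt{0.15}\,\delta/4$. □

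### 4.4 Embedding in a given linkage profile

**Lemma 4.5.** *For every $\rho\in(0,1]$, there is an $m$ with $0<m\le kt^2/A(\rho)$ and $\mathcal R(P)\ge R(m,\rho)/4$.*

*Proof.* Put $b=\lceil A(\rho)/(\rho t)\rceil$ and $m=kt/(4b\rho)$. Then $m\le kt^2/A(\rho)$. Given a list with $\sum_g\lambda_g\le m$, let $P'$ be the population of Example 1.3 with $q_g=1-e^{-\lambda_g/k}$. It has $t'\le b\rho m/k=t/4$.

We check its profile using (2) and $A(1)\ge t/2$. For $x>\rho$, only diagonal pairs contribute, so $A'(x)\le t'\le A(x)$. For $x\le\rho$,

$$A'(x)\le t'\big(1+(b-1)\rho\big)\le\frac t4+\frac{A(\rho)}4\le A(\rho)\le A(x).$$

Thus $P'\in\mathcal C(P)$.

A sample from $P'$ can be simulated from the counts $Z_g$ without knowing the $\lambda_g$. Throw $Z_g$ balls uniformly among the $k$ alleles, and give background $g$ to each allele that receives a ball. By Poisson splitting, these indicators are independent Bernoulli$(q_g)$ variables. Then include each variant of a carried background independently with probability $\rho$.

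Since $U_K(P')=b\Theta$, any estimator of $U_K$ yields an estimator of $\Theta$. The normalizations are related by $b\alpha m=Kt/4$. □

**Proof of Theorem 2.2.** First take $\rho$ to be the smallest nonzero $|r_{ss'}|$, so that $A(\rho)=V(0)$. Lemmas 4.3 and 4.5 give $\mathcal R(P)\ge c\min\{1,\sigma\}$. This settles the cases $\sigma\ge1$ and $\varepsilon=\sigma$.

Otherwise $\varepsilon=e^{-H/a}$. Put $L=1+H/a=\log(e/\varepsilon)$, and note that $L\le1+k^{1/3}\le k/2$.

Choose $\rho\in(0,1]$ to maximize $A(\rho)e^{\rho(H+a)}$, and call the maximum $\Gamma$. It is attained at one of the values $|r_{ss'}|$, and $\Gamma\ge A(0)$. By (1),

$$kt^2=V(H)\le\Gamma+H\Gamma\int_0^1e^{-ax}\,dx\le L\Gamma.$$

For this $\rho$, the value $m$ from Lemma 4.5 satisfies

$$m\le\frac{kt^2}{A(\rho)}\le Le^{\rho(H+a)}=Le^{\alpha L}.$$

Lemmas 4.4 and 4.5 give $\mathcal R(P)\ge cL^{-5/2}e^{-L}$, which is the claimed bound. □

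### 4.5 Proof of Corollary 2.4

By the definition of $V$ and (1), $V(x)$ lies between $\sup_\rho A(\rho)e^{x\rho}$ and $1+x$ times this supremum. So for fixed $h>0$,

$$\frac{V(h\log(kt))}{kt^2}=(kt)^{\sup_\rho(\gamma(\rho)+h\rho)-1+o(1)}.$$

The function $\gamma$ is nonnegative and nonincreasing, because $A$ is nonincreasing and at least $t/2$. Let $h^*=\inf_{\rho>0}(1-\gamma(\rho))/\rho\in(0,1]$. If $h>h^*$, the supremum in the exponent exceeds $1$. If $h<h^*$, then for every $\rho$,

$$\gamma(\rho)+h\rho\le1-(1-h/h^*)(1-\gamma(0))<1.$$

Hence $H=(h^*+o(1))\log(kt)$. Also $\sigma^2=(kt)^{\gamma(0)-1+o(1)}$. It follows that $\varepsilon=(kt)^{-\beta+o(1)}$ with $\beta=\min\{h^*/a,(1-\gamma(0))/2\}$, which equals the stated infimum. The logarithmic factors in Theorems 2.1 and 2.2 are $(kt)^{o(1)}$. □

### 4.6 Proof of Theorem 2.5

Put $M_l^\circ=\sum_s(1-p_s)^{k_0}Q_l(p_s)$. Then $|M_l^\circ|\le M_0^\circ=t^\circ$, and the derivation of (3) gives

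$$U_{K+k_0}=U_{k_0}+K\sum_lc_lM_l^\circ.$$

Let $I_s$ indicate that $s$ is absent from the first $k_0$ alleles, and let $N_s$ count it in the other $k$. The statistics

$$Y_l=\sum_sI_s\hat Q_l(N_s),\qquad Y=\sum_s(1-I_s)$$

are unbiased for $M_l^\circ$ and $U_{k_0}$.

Average these statistics over all orderings of the alleles. Each summand becomes a function of the total count of $s$. By uniqueness of unbiased estimates, the averages are exactly the estimates used in $\hat U^\circ$. Averaging does not increase variance and preserves the nonnegativity of $Y_0$. It therefore suffices to bound the variances of $Y_l$ and $Y$.

For a pair $(s,s')$, write $\bar p=\max(p_s,p_{s'})$ and $\theta=(1-p_s)(1-p_{s'})$. An allele carries neither variant with probability $\theta+D_{ss'}$. Both this number and $\theta$ lie in $[0,1-\bar p]$. By the mean value theorem,

$$|\mathrm{Cov}(I_s,I_{s'})|=\big|(\theta+D_{ss'})^{k_0}-\theta^{k_0}\big|\le e\,k_0|D_{ss'}|e^{-k_0\bar p}. \tag{10}$$

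Consequently $\mathrm{Var}\,Y\le ek_0V^\circ(0)\le e(Kt^\circ\sigma^\circ)^2$.

For $Y_l$, condition on the first $k_0$ alleles and apply Lemma 4.1 to the variants with $I_s=1$. Write $x=l^2/((1-2\eta)k)$. Since $\mathbb E[I_sI_{s'}]\le e^{-k_0\bar p}$, the expected conditional variance is at most $V^\circ(x)/(\eta^2k)$.

The conditional mean is $\sum_sI_sQ_l(p_s)$. By (10), its variance is at most

$$e\sum_{s,s'}k_0\bar p^{\,2}e^{-k_0\bar p}|D_{ss'}|\le\frac{C\,V^\circ(0)}{k_0}.$$

Adding the two terms gives

$$\mathrm{Var}\,Y_l\le C\,\frac k{k_0}\cdot\frac{V^\circ(x)}{\eta^2k}.$$

Apply Lemma 4.2 with $t^\circ$, $V^\circ$ and $B^2=Ck/k_0$, and add the error in estimating $U_{k_0}$. □
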